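\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Polynomial-Time Approximation Scheme for Delivery Slot Pricing with Exact Vehicle Routing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic program for slot pricing in attended home delivery has exponentially many states, and its terminal cost is a capacitated vehicle routing problem with time windows. We show that in the Euclidean plane it can nevertheless be solved to any fixed accuracy in polynomial time, provided that orders have comparable values and loads. Customer locations, service times, slots, arrival probabilities, fleet size and vehicle capacity are arbitrary. Our algorithm returns a deterministic upper bound on the optimal expected profit and a pricing policy. The policy's expected profit is below this bound by at most an $\varepsilon$ fraction of its revenue plus an $\varepsilon$ fraction of the cost of driving the fleet for a day. Every accepted order is delivered, fleet size and capacity are respected exactly, and no delivery is early or more than an $\varepsilon$ fraction of the day late. Unless $\mathrm{P}=\mathrm{NP}$, this tolerance cannot be removed. The main step is to prove that the coarse structure of the routes can be fixed before the first customer arrives, at almost no loss against the optimal adaptive policy.
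\end{abstract}

\section{Introduction}
In attended home delivery, customers book time slots one after another. The retailer decides which slots to offer to each of them and at what prices, and finally routes all accepted orders together. The standard model \cite{YSCE} is a dynamic program (DP) whose terminal cost is the optimal value of a vehicle routing problem with time windows. Neither the recursion nor a single evaluation of its terminal condition is tractable. Existing methods therefore replace routing by slot capacities and a simple cost formula, or estimate opportunity costs heuristically; see \cite{CS,KK,YS,ZK} and the review \cite{FKS}.

Lebedev, Goulart and Margellos \cite{LGM} sought a policy together with an upper bound that shows how much profit the policy gives away. Their gradient-bounded DP assumes submodular and concave extensible value functions and is applied to one delivery sub-area with a surrogate cost. Its iteration bound is proportional to the number of states. They close by noting that the true terminal cost is a routing problem, and that the locations revealed during booking could be fed back into the prices. That cost is neither submodular nor supermodular, since two orders may share a journey or compete for a vehicle.

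In this paper we obtain an upper bound and a nearly matching policy for the DP with the true routing cost, in polynomial time. We know of no earlier approximation scheme for this problem. Schemes measured against the optimal online policy exist for knapsack and certain laminar constraints \cite{ANSS,DP,LY}, while for matchings and graphic matroids such approximation is PSPACE-hard \cite{DP,PPSW}. The geometric schemes for the travelling salesman problem \cite{Arora} and the quasi-polynomial schemes for capacitated routing \cite{DM,Sitters} take the set of customers as given.

Our argument has three parts. First, a retailer loses little by committing in advance to one of many terminal costs, if the choice among them takes only a small fraction of a bit per order to describe. Second, every set of routes can be summarised this briefly by a \emph{plan}, which says where vehicles cross small cells and what resources they spend there. Under a fixed plan the DP splits into one small DP per cell. Third, a nearly best plan can be found in polynomial time.

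The first part combines description-length weights \cite{BEHW} with an exponential potential. Related ideas are Rubinstein's potential over feasible sets \cite{Rub} and the use of monotonicity to bound martingale increments in \cite{AGS}. The third part uses Arora's shifted dissection, portals and non-crossing connection patterns \cite{Arora}, together with the trimming of DP tables \cite{IK}. Pooling route segments with common endpoints is close to the reduction of Sitters \cite{Sitters}.

Section~\ref{sec:problem} gives the model and the main theorem. Sections~\ref{sec:alg} and~\ref{sec:prop} describe and analyse the pricing algorithm, and Sections~\ref{sec:route} and~\ref{sec:routeprop} do the same for the routing algorithm. Section~\ref{sec:example} shows by an example that the tolerance is necessary, and Section~\ref{sec:conc} concludes. Longer proofs are in the Appendix.

\emph{Notation:} We write $1_{a,s}$ for a unit vector and $|x|$ for the sum of the entries of $x\ge0$. Vector inequalities are elementwise, and $0\cdot\infty=0$. Constants in $O(\cdot)$ are absolute. A quantity is \emph{bounded} if it is at most a function of the parameters $\varepsilon$ and $\kappa$ below.

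\section{Problem statement}\label{sec:problem}
The delivery day is $[0,1]$. Each slot $s\in S:=\{1,\dots,n\}$ is a closed subinterval of the day, and slots may overlap. Each customer type $a$ in a finite set $A$ has a location in $\mathbb{R}^2$, a service time and a load. An \emph{order} is a pair $(a,s)$, and the state $x\in\Z_+^{A\times S}$ counts accepted orders.

There are $m$ vehicles of unit speed and capacity $K$ at a depot at the origin. A feasible route leaves the depot no earlier than time $0$, returns by time $1$, carries load at most $K$ and starts each service within its slot. Waiting is allowed. Given $c_0,c_1\ge0$, let $C(x)$ be the minimum of
\[
c_0\cdot(\text{number of routes})+c_1\cdot(\text{total Euclidean length})
\]
over all collections of at most $m$ feasible routes that serve $x$. If there is none, $C(x):=\infty$. The function $C$ is nondecreasing and $C(0)=0$.

In booking period $t\in T:=\{1,\dots,\bar t\}$, a customer of type $a$ arrives with probability $\lambda_{t,a}$, where $\sum_a\lambda_{t,a}\le1$, independently of the past. The retailer sees $a$ and makes an offer $d\in D_a$, such as a set of open slots with their prices. The customer books slot $s$ with probability $P_{a,s}(d)$, which yields revenue $g_{a,s}(d)$, and otherwise leaves. The value function satisfies $V_{\bar t+1}=-C$ and
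\begin{equation}\label{eq:dp}
V_t(x)=V_{t+1}(x)+\sum_{a}\lambda_{t,a}\max_{d\in D_a}\sum_{s}P_{a,s}(d)\bigl(g_{a,s}(d)+V_{t+1}(x+1_{a,s})-V_{t+1}(x)\bigr)
\end{equation}
if $C(x)<\infty$, and $V_t(x)=-\infty$ otherwise. Without loss of generality, $m\le\bar t$, all locations lie in the unit disc and all service times are at most $1$.

\begin{assumption}\label{as:close}
Slots can be closed. For all $a\in A$, $d\in D_a$ and $S'\subseteq S$, there is $d'\in D_a$ with $P_{a,s}(d')=0$ for $s\notin S'$, and with $P_{a,s}(d')\ge P_{a,s}(d)$ and $g_{a,s}(d')=g_{a,s}(d)$ for $s\in S'$.
\end{assumption}
\begin{assumption}\label{as:kappa}
For a fixed integer $\kappa$ and a suitable currency unit, all revenues lie in $[1,\kappa]$ and all loads lie in $\{1,\dots,\kappa\}$.
\end{assumption}
\begin{assumption}\label{as:oracle}
For any opportunity costs $V_{t+1}(x)-V_{t+1}(x+1_{a,s})\in[0,\infty]$, the single-customer maximum in \eqref{eq:dp} is attained, and it can be computed with a maximiser in polynomial time.
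\end{assumption}

Assumption~\ref{as:close} holds for every random utility model, including multinomial logit, if slots may be withheld. In the case study of \cite{LGM}, revenues vary by a factor below $1.3$. We count real arithmetic, square roots and rounding at unit cost.

\begin{thm}\label{th:main}
Fix $\varepsilon\in(0,1)$ and $\kappa$. Under Assumptions~\ref{as:close}--\ref{as:oracle}, deterministic algorithms running in time polynomial in $|A|$, $n$ and $\bar t$ compute a number $u$, a pricing policy, and routes for the orders that the policy accepts, such that the following hold.
\begin{enumerate}
\item[(i)] $u\ge V_1(0)$.
\item[(ii)] With probability one, all accepted orders are delivered by at most $m$ vehicles, each with load at most $K$. No service starts before its slot or more than $\varepsilon$ after it, and all vehicles return by time $1+\varepsilon$.
\item[(iii)] The expected profit $\Pi$ and expected revenue $G$ of the policy satisfy
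\[
\Pi\ge u-\varepsilon\,(G+c_1m).
\]
If $c_1\le\kappa c_0$, then $\Pi\ge u-\varepsilon G$.
\end{enumerate}
\end{thm}

The condition $c_1\le\kappa c_0$ says that a full day of driving costs at most $\kappa$ times the fixed cost of a vehicle and its driver. It includes revenue maximisation with a given fleet, where $c_0=c_1=0$. The tolerance in (ii) does not allow us simply to round locations to a grid of bounded size. Routes may have arbitrarily many stops, and the rounding errors add up along them.

\section{Pricing algorithm}\label{sec:alg}
Algorithm~\ref{alg:price} selects a surrogate terminal cost $C^*$ for which the DP can be solved exactly. The subsections below define its terms.

\begin{algorithm}[h]
\caption{Pricing}\label{alg:price}
\begin{algorithmic}[1]
\State $C^*\gets C^0$
\For{every scale $q$ and shift $o$, provided that $K\ge\delta^{-5}$}
\State for each cell, store a most valuable contract of each signature
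\For{every larger square $Q$, children before parents}
\State form all valid unions of stored partial plans on the children of $Q$
\State store a most valuable one of each signature
\EndFor
\For{every admissible plan $b$ made of stored partial plans on the zones}
\State \textbf{if} $U(C^b)>U(C^*)$ \textbf{then} $C^*\gets C^b$
\EndFor
\EndFor
\State \Return $u:=U(C^*)$ and an optimal policy for the DP defining $U(C^*)$
\end{algorithmic}
\end{algorithm}

\subsection{Initialisation}
Let $\alpha:=\varepsilon/4$. Let $\delta\le1/(4\kappa^2)$ be a power of $1/2$ that is sufficiently small in terms of $\varepsilon$ and $\kappa$. Put $\bar c_0:=c_0-\sqrt\delta\,c_1$, which may be negative.

For a nondecreasing cost $C'$ with values in $\mathbb{R}\cup\{\infty\}$ and $C'(0)$ finite, let $U(C')$ be the value $V_1(0)$ of \eqref{eq:dp} with terminal cost $C'$ and revenues $(1+\alpha)^2g$. The higher revenues and the lower vehicle cost will pay for all approximation errors, so that $u$ is a true upper bound.

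\subsection{Routes with few stops}\label{sec:few}
Two orders are in the same \emph{class} if their loads agree and their coordinates, service times and slot endpoints agree after rounding down to multiples of $\delta^{11}$. A \emph{pattern} is the sequence of classes along a feasible route with at most $\delta^{-10}$ orders, possibly none. Its length is the least length of a feasible route with this sequence.

Charge each pattern $\bar c_0$ plus $c_1$ times its length. Let $C^0(x)$ be the least total for at most $m$ patterns that together contain exactly the classes of $x$, with multiplicity, or $\infty$ if there are no such patterns. Skipping an order keeps a route feasible and does not lengthen it. Hence $C^0$ is nondecreasing. Also $C^0(0)\le0$.

\subsection{Plans}
A \emph{scale} is a power of two $q$ with $\delta^{-10}<q\le2\bar t/\delta$. It stands for the largest number of stops on a route. Set
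\[
\rho:=\delta^2/q,\qquad h:=\delta^{-4}/q,\qquad\gamma:=\delta^6,\qquad L:=\log_2(\gamma/h),
\]
and let $M$ be the least power of two with $M\ge(L+1)\delta^{-3}$.

A \emph{shift} is a point $o\in(\rho(\Z+\frac12))^2\cap[0,\gamma)^2$. For $0\le i\le L$, the \emph{squares} of level $i$ are the closed squares of the grid with mesh $\gamma2^{-i}$ and a corner at $o$. We write $\ell_Q$ for the side length of a square $Q$. Squares of level $0$ are \emph{zones} and squares of level $L$ are \emph{cells}. We use only the zones that meet the disc of radius $2$ about the depot. A \emph{seam} is the common side of two children of the same square.

Each customer location is rounded to a nearest point of $\rho\Z^2$. The customer belongs to the cell containing that point, and this cell also contains the true location. A \emph{portal} is a point on a cell side with one coordinate in $\rho\Z$. Corners are never portals.

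On each side of a square $Q$, divide the portals into $\min\{M,\ell_Q/\rho\}$ consecutive groups of equal size. The segment spanned by a group is a \emph{gate} of $Q$, and has length at most $\ell_Q/M$. All group sizes are powers of two and gates avoid the ends of their sides. A gate of a subsquare of $Q$ therefore either lies in a gate of $Q$ or misses $\partial Q$.

\begin{definition}
\emph{Phase} $p\in\{1,\dots,1/\delta\}$ is the time interval $[(p-1)\delta,p\delta]$. An \emph{itinerary} $\theta$ is a sequence of at most $3\delta^{-7}$ \emph{legs}. Leg $j$ has a zone $Z_j$ and a phase, which is nondecreasing in $j$. It leads from an \emph{anchor} $z_{j-1}$ to an anchor $z_j$, both in $\delta^9\Z^2$ and within distance $\gamma$ of $Z_j$. The first and last anchors of the itinerary are the depot. A \emph{colour} is a pair $\chi=(\theta,j)$.
\end{definition}
The number of colours is bounded.

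\begin{definition}
A \emph{trip} in a cell is an ordered pair of its portals, called start and end. A \emph{contract} for a cell specifies, for each colour whose zone contains the cell, a multiset of at most $q\bar t$ trips, a length budget and a service budget in $\rho\Z\cap[0,2\bar t]$, and a load budget in $\{0,\dots,\kappa\bar t\}$.

A collection of orders in the cell \emph{fits} the contract if their service times are at most $2\delta^{-2}/q$ and they can be distributed over the trips, and ordered within them, so that for each colour:
\begin{enumerate}
\item[(a)] the slot of each of its orders meets its phase;
\item[(b)] the total length of the polygonal paths from start through the rounded locations to end, plus $2\rho$ per order, is within the length budget;
\item[(c)] the sum of the service times, each rounded up to a multiple of $\rho$, and the sum of the loads are within their budgets.
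\end{enumerate}
Only contracts that the empty collection fits are allowed. The \emph{value} of a contract is $U(C')$ for the problem with only this cell's customers, where $C'$ is $0$ on collections that fit and $\infty$ on all others.
\end{definition}

A \emph{partial plan} on a square $Q$ assigns a contract to every cell of $Q$. Its value is the sum of their values. Fix a colour $\chi$. The \emph{entries} and \emph{exits} of $Q$ are the starts and ends, respectively, that lie on $\partial Q$ and belong to trips of colour $\chi$ in cells of $Q$. Let $F_\chi(Q)$ be their total number, with multiplicity. A gate of $Q$ is \emph{occupied} if it contains one of them.

Identify each cell homeomorphically with a disc and draw its trips as chords. Two such curves in a cell meet exactly when they share an endpoint or their endpoints alternate around the cell. The \emph{drawing} of $\chi$ in $Q$ is the union of the curves of colour $\chi$ and the occupied gates of $Q$ and of all its subsquares. It meets $\partial Q$ exactly in the occupied gates of $Q$.

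\begin{definition}
A partial plan on $Q$ is \emph{valid} if, for every colour:
\begin{enumerate}
\item[(V1)] on each seam between subsquares of $Q$, each of the two squares has as many exits as the other has entries;
\item[(V2)] every connected component of the drawing meets $\partial Q$.
\end{enumerate}
The \emph{charge} $\Lambda_\chi(Q)$ is then the sum of three quantities: the length budgets of $\chi$ in $Q$; the lengths of shortest matchings of exits to entries on each seam, in each direction; and the \emph{gate terms} $2\ell_{Q'}F_\chi(Q')/M$ of all squares $Q'\subseteq Q$.
\end{definition}

\begin{definition}
A \emph{plan} $b$ consists of $q$, $o$, integers $m_\theta\ge0$ with $m_b:=\sum_\theta m_\theta\le m$, and a valid partial plan on every zone. For each colour $\chi=(\theta,j)$, the zone $Z_j$ must have exactly $m_\theta$ entries and $m_\theta$ exits.

The total charge $\Lambda_\chi$ is $\Lambda_\chi(Z_j)$ plus the distances from $z_{j-1}$ to all entries and from all exits to $z_j$. The \emph{work} of $\theta$ in phase $p$ is the sum of the total charges and service budgets of its legs in that phase. The plan is \emph{admissible} if, for all $\theta$ and $p$,
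\begin{align}
\text{work of $\theta$ in phase $p$}&\le(\delta+\delta^{3/2})\,m_\theta,\label{eq:work}\\
\text{sum of the load budgets of $\theta$}&\le(1-\delta)K\,m_\theta.\label{eq:load}
\end{align}
\end{definition}

Put $\pi_b:=\bar c_0m_b+c_1\sum_\chi\Lambda_\chi$. Let $C^b(x):=\pi_b$ if the orders in every cell fit its contract, and $C^b(x):=\infty$ otherwise. This cost is nondecreasing. If $V_{t+1}$ is a sum over cells, the term of type $a$ in \eqref{eq:dp} involves only the cell of $a$. By induction, the DP with cost $C^b$ separates over cells, and
\begin{equation}\label{eq:sep}
U(C^b)=(\text{sum of the values of the contracts of }b)-\pi_b.
\end{equation}
The resulting prices depend on the time and on the orders already accepted in the customer's cell.

\subsection{Signatures}
There are exponentially many plans, so Algorithm~\ref{alg:price} stores only one partial plan for each signature.

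\begin{definition}
The \emph{signature} of a valid partial plan on $Q$ records, for every colour:
\begin{enumerate}
\item[(a)] the charge and the total service and load budgets;
\item[(b)] the occupied gates of $Q$ and their partition by components of the drawing;
\item[(c)] for each side of $Q$, and separately for entries and exits, their number $F$ and the gates containing those of rank $1,1+r,1+2r,\dots$ along the side, where $r=\lceil F/M\rceil$.
\end{enumerate}
\end{definition}

\section{Pricing algorithm properties}\label{sec:prop}
The first result bounds the loss from choosing a terminal cost in advance rather than with hindsight. It uses no geometry and holds for any nondecreasing $C$ with $C(0)=0$.

\begin{prop}\label{pr:commit}
Let $\beta\in(0,\frac12]$ satisfy $2\kappa\beta(7+\ln(1/\beta))\le\alpha^2$. Let $\hat C^b$, for $b$ in a finite set $\{0\}\cup B$, be nondecreasing costs that are finite at $0$, with $\hat C^0(0)\le0$. Let $w_b>0$ be weights with $w_0=1$ and $\sum_{b\in B}w_b\le\beta$. Suppose that for every $x$ with $1\le|x|\le\bar t$ and $C(x)<\infty$ there are a state $x'\le x$ and an index $b\in\{0\}\cup B$ such that
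\[
|x-x'|\le\beta|x|,\qquad w_b\ge e^{-\beta|x|},\qquad\hat C^b(x')\le C(x).
\]
Then $V_1(0)\le\max_bU(\hat C^b)$.
\end{prop}

Next we show that routing costs have such a family. Call a plan \emph{lean} if it satisfies \eqref{eq:load} and, for every $\theta$, the work in each phase is at most $(\delta+\frac12\delta^{3/2})m_\theta$ and the gate terms of all colours of $\theta$ sum to at most $\frac14\delta^{3/2}m_\theta$.

\begin{prop}\label{pr:compress}
There is a finite family $B$ of lean plans, empty if $K<\delta^{-5}$, with positive weights of sum at most $\delta$, such that the following holds. For every $x$ with $1\le|x|\le\bar t$ and $C(x)<\infty$, there is $x'\le x$ with $|x-x'|\le7\delta|x|$ for which either $C^0(x')\le C(x)$, or
\[
C^b(x')+\delta c_1m_b\le C(x)\quad\text{for some $b\in B$ with }w_b\ge e^{-4\delta|x|}.
\]
\end{prop}

\begin{prop}\label{pr:search}
If $K\ge\delta^{-5}$, then $u\ge U(C^b)-\delta c_1m_b$ for every lean plan $b$.
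\end{prop}

\begin{cor}\label{co:upper}
The output of Algorithm~\ref{alg:price} satisfies $u\ge V_1(0)\ge0$.
\end{cor}
\begin{proof}
Apply Proposition~\ref{pr:commit} with $\beta=7\delta$, $\hat C^0=C^0$ and $\hat C^b=C^b+\delta c_1m_b$ for the plans of Proposition~\ref{pr:compress}. We have $u\ge U(\hat C^0)$ by construction and $u\ge U(\hat C^b)$ by Proposition~\ref{pr:search}. Closing all slots shows that $V_1(0)\ge0$.
\end{proof}

\begin{prop}\label{pr:time}
Algorithm~\ref{alg:price} runs in time polynomial in $|A|$, $n$ and $\bar t$.
\end{prop}
\begin{proof}
The patterns are found by listing all sequences of at most $\delta^{-10}$ orders. There are boundedly many classes and patterns, so $C^0$ can be evaluated by enumeration. The associated value functions depend only on the class counts, which take polynomially many values.

There are polynomially many scales, shifts and squares. A cell has $4\delta^{-6}$ portals, so it has polynomially many contracts. Whether orders fit depends only on how many have each combination of rounded location, rounded service time, load and set of phases met. Boundedly many combinations can fit. To test fit, enumerate the ways of dividing these counts among colours. Within a colour each rounded location needs only one visit, and there are boundedly many kinds of trip, so boundedly many routings need to be compared. Hence every cell DP is solved in polynomial time.

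It remains to count signatures. Charges and budgets are polynomially bounded integer multiples of $\rho/M$, and the counts $F$ are polynomially bounded. Each gate sequence in (c) is monotone, with at most $M$ terms from at most $M$ gates, so it has at most $4^M$ possibilities for given $F$. In (b), the occupied gates are a subset of at most $4M$ disjoint arcs of $\partial Q$. Their partition is non-crossing, because it comes from disjoint path-connected subsets of $Q$. This leaves $2^{O(M)}$ possibilities. Finally, $2^{O(M)}\le q^{O(\delta^{-3})}$, and the numbers of colours and zones are bounded.
\end{proof}

\section{Routing algorithm}\label{sec:route}
Since $u$ is finite, the policy ends with probability one in a state $x$ with $C^*(x)<\infty$. If $C^*=C^0$, we assign the orders to an optimal collection of patterns, and each vehicle follows its pattern as early as the slots allow. If $C^*=C^b$, we use Algorithm~\ref{alg:route}. There, the \emph{size} of a piece of a walk is its length, plus the service times of its orders, plus their load divided by $K$.

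\begin{algorithm}[h]
\caption{Routing under a plan $b$}\label{alg:route}
\begin{algorithmic}[1]
\For{every itinerary $\theta$ with $m_\theta>0$}
\For{every leg $j$ of $\theta$}
\State join the trips of colour $(\theta,j)$ into $m_\theta$ walks from entries to exits of $Z_j$
\State cut each walk into pieces of size at most $3\delta^4$, all but the last of size at least $\delta^4$
\State extend each last piece to a \emph{main job} from $z_{j-1}$ to $z_j$
\State extend each other piece to a \emph{loop job} from $z_{j-1}$ back to $z_{j-1}$
\EndFor
\State balance the jobs over $m_\theta$ vehicles, giving each one main job per leg
\EndFor
\State each vehicle starts its jobs of phase $p$ at time $p(\delta+2\delta^{3/2})$ and performs them leg by leg, loop jobs first
\end{algorithmic}
\end{algorithm}

Extensions use straight segments. The joining and balancing steps are specified in Appendix~\ref{ap:route}.

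\section{Routing algorithm properties}\label{sec:routeprop}
Let $\hat m\le m$ be the number of patterns used if $C^*=C^0$, and let $\hat m:=m_b$ if $C^*=C^b$. In both cases $C^*(x)\ge\bar c_0\hat m$.

\begin{prop}\label{pr:route}
The routes of Section~\ref{sec:route} are computed in polynomial time. They satisfy Theorem~\ref{th:main}(ii) with $O(\sqrt\delta)$ in place of $\varepsilon$, and cost at most $C^*(x)+O(\sqrt\delta)c_1\hat m$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The running time and parts (i) and (ii) follow from Corollary~\ref{co:upper} and Propositions~\ref{pr:time} and~\ref{pr:route}. By the definition of the policy,
\[
u=(1+\alpha)^2G-\E\,C^*(x).
\]
Proposition~\ref{pr:route} therefore gives
\[
\Pi\ge u-3\alpha G-O(\sqrt\delta)\,c_1\E\hat m,
\]
which implies the first bound in (iii). If $c_1\le\kappa c_0$, then $\bar c_0\ge c_1/(2\kappa)$. Since $u\ge0$, we obtain $c_1\E\hat m\le2\kappa\,\E\,C^*(x)\le8\kappa G$. This implies the second bound for small $\delta$.
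\end{proof}

\begin{cor}
Suppose that $c_1\le\kappa c_0$, and let $G^*$ be the expected revenue of an optimal policy for \eqref{eq:dp}. A policy satisfying Theorem~\ref{th:main}(ii) and $\Pi\ge V_1(0)-\varepsilon G^*$ can be computed in polynomial time. In particular, if the optimal profit margin $V_1(0)/G^*$ is at least $\mu>0$, then $\Pi\ge(1-\varepsilon/\mu)V_1(0)$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{th:main} with revenues $g/(1+\varepsilon)$. This lowers the optimal value by at most $\varepsilon G^*$. Restoring the true revenues raises the profit of the computed policy by exactly the loss term in (iii).
\end{proof}

\section{A hard example}\label{sec:example}
\begin{prop}
Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{th:main} fails if no lateness is allowed, and its running time cannot be made polynomial in $1/\varepsilon$. This holds for $m=\kappa=1$, $c_0=c_1=0$ and two customer locations.
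\end{prop}
\begin{proof}
Take a graph on $\{1,\dots,n\}$ with edge set $E$ and maximum cut size $k^*\ge|E|/2$. Put $\omega:=1/(4n)$. Slot $s$ is $[(4s-3)\omega,(4s-2)\omega]$, the locations are $(\pm\omega,0)$, service times are zero and $K=2|E|$. For each edge $\{s,s'\}$, one customer arrives with certainty at each location. This customer books the earlier open slot among $s$ and $s'$, if there is one, and pays $1$.

The vehicle can change location between slots. It cannot serve both locations for one slot, even with lateness $\omega/2$. A route therefore defines a cut, and it can serve both customers of an edge only if that edge is cut. Conversely, a cut of size $k$ lets the retailer serve $|E|+k$ customers. Hence $V_1(0)=|E|+k^*\le3k^*$.

Here $\Pi=G$, so (i) and (iii) give $\Pi\ge(1-\varepsilon)V_1(0)$. If the lateness is at most $\omega/2$, running the policy thus yields a cut of size at least $(1-3\varepsilon)k^*$. Approximating $k^*$ within a constant factor above $16/17$ is NP-hard \cite{Has}. Take $\varepsilon=1/100$ for the first claim and $\varepsilon=\min\{1/100,\omega/2\}$ for the second.
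\end{proof}

\section{Conclusions and future work}\label{sec:conc}
Slot pricing with the exact routing cost has a polynomial-time approximation scheme with a deterministic certificate, once an arbitrarily small delay is tolerated. No submodularity or concavity of the value function is needed. The proof also supports a form of the practice of pricing sub-areas separately \cite{LGM,YS}: this is nearly optimal if the sub-areas have the right size and their shares of the routes are optimised jointly in advance.

The degree of our polynomial grows very quickly with $1/\varepsilon$, so the algorithm is not practical as it stands. We leave open whether the degree can be made independent of $\varepsilon$, whether Assumption~\ref{as:kappa} can be dropped, and whether the result extends to road networks. Proposition~\ref{pr:commit} applies to road networks without change.

\appendix
\section{Appendix}
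\subsection{Proof of Proposition~\ref{pr:commit}}
Let $W^b_t$ be the value functions that define $U(\hat C^b)$. Put $v:=\max_bW^b_1(0)$ and $\eta:=\alpha/(2\kappa)$. Offers and choice probabilities do not depend on the state, so backward induction shows that $W^b_t$ is nonincreasing in the state. It is also nonincreasing in $t$, since all slots can be closed.

Run an optimal policy for \eqref{eq:dp}. Mark each accepted order as \emph{kept} with probability $1-\beta$, independently of everything else. The marks do not affect the policy. Let $y_t$ count the orders kept before period $t$, let $R_t$ be their revenue, and define
\[
\Phi^b_t:=\exp\bigl(\eta\,[(1+\alpha)R_t+W^b_t(y_t)]\bigr).
\]

\emph{Step 1: $\Phi^b$ is a supermartingale.} If $\Phi^b_t=0$, it stays zero because $\hat C^b$ is nondecreasing. Otherwise, fix a type $a$, let $d$ be the offer that the policy would make to it, and set
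\[
\xi_s:=(1+\alpha)g_{a,s}(d)+W^b_{t+1}(y_t+1_{a,s})-W^b_{t+1}(y_t).
\]
By monotonicity, $\xi_s\le(1+\alpha)g_{a,s}(d)\le2\kappa$. If $\xi_s>0$, then $e^z\le1+z+z^2$ for $z\le1$ gives
\[
e^{\eta\xi_s}-1\le\eta(1+\alpha)\xi_s\le\eta\bigl[(1+\alpha)^2g_{a,s}(d)+W^b_{t+1}(y_t+1_{a,s})-W^b_{t+1}(y_t)\bigr].
\]
Apply Assumption~\ref{as:close} with $S'=\{s:\xi_s>0\}$. It shows that $\sum_{s\in S'}P_{a,s}(d)(e^{\eta\xi_s}-1)$ is at most $\eta$ times the maximum for type $a$ in the recursion for $W^b_t(y_t)$. Orders outside $S'$ and orders that are not kept contribute a factor of at most $1$. Summing over $a$,
\[
\E[\Phi^b_{t+1}\mid\text{past}]\le e^{\eta[(1+\alpha)R_t+W^b_{t+1}(y_t)]}\bigl(1+\eta\,[W^b_t(y_t)-W^b_{t+1}(y_t)]\bigr)\le\Phi^b_t.
\]

\emph{Step 2: upper estimate.} Let $x$ be the final state of the policy, $N:=|x|$, and $R$ its total revenue. Define
\[
\Phi:=\Phi^0_{\bar t+1}+\mathbf 1_{\{N\ge1\}}\sum_{b\in B}w_b\Phi^b_{\bar t+1}.
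\]
The first term has expectation at most $e^{\eta v}$. Immediately after the first order, $\Phi^b\le e^{\eta(2\kappa+v)}\le3e^{\eta v}$. Applying Step~1 from that moment gives
\begin{equation}\label{eq:upper}
\E\Phi\le e^{\eta v}\bigl(1+3\beta\Pr(N\ge1)\bigr)\le\exp(\eta v+3\beta\,\E N).
\end{equation}

\emph{Step 3: lower estimate.} Condition on the booking history $H$, which does not include the marks. If $N\ge1$, take $x'$ and $b$ from the hypothesis. With probability at least $\beta^{\beta N}(1-\beta)^N$, the kept orders form exactly $x'$. Their revenue is then at least $R-\kappa\beta N$. Since $\ln(1-\beta)\ge-2\beta$,
\[
\ln\E[\Phi\mid H]\ge\eta\bigl[(1+\alpha)R-2\kappa\beta N-C(x)\bigr]-\beta N\bigl(3+\ln(1/\beta)\bigr).
\]
This also holds for $N=0$, because $\hat C^0(0)\le0$. Take expectations and use Jensen's inequality, \eqref{eq:upper} and $R\ge N$:
\[
v\ge\E[R-C(x)]+\Bigl(\alpha-2\kappa\beta-\frac{2\kappa\beta}{\alpha}\bigl(6+\ln(1/\beta)\bigr)\Bigr)\E N\ge V_1(0).
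\]

\subsection{Proof of Proposition~\ref{pr:compress}}
Let $N:=|x|$, and take an optimal routing of $x$ with $m'$ nonempty routes and total length $\Lambda$. Let $q$ be the power of two with
\[
N/(\delta m')\le q<2N/(\delta m').
\]
We obtain $x'$ by discarding orders in several steps.

\emph{Step 1: limit the number of stops.} Replace each route with $k$ orders by $\lceil k/q\rceil$ copies that share its orders, at most $q$ each. This adds at most $N/q\le\delta m'$ routes. Then delete as many routes as were added, choosing those with the fewest orders. At most $\delta N$ orders are lost, and $m'$ routes of total length at most $\Lambda+\delta m'$ remain.

If $q\le\delta^{-10}$, then $C^0(x')\le\bar c_0m'+c_1(\Lambda+\delta m')\le C(x)$ and we are done. Otherwise $q$ is a scale, $m'<2\delta^9N$, and $K\ge N/m'\ge\delta^{-5}$.

\emph{Step 2: remove long services and make room.} Discard all orders with service time above $2\delta^{-2}/q$. The total service time is at most $m'$, so there are at most $\delta N$ of them. Then discard from each route with $k$ orders its $\lceil\delta k\rceil$ heaviest ones. This loses at most $\delta N+m'\le2\delta N$ orders, and every route now has load at most $(1-\delta)K$.

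\emph{Step 3: divide into phases.} Keep the original schedule. Assign each order to the phase in which its service starts, choosing the later phase at a boundary. \emph{Section} $p$ of a route is the polygonal path from the vehicle's position at time $(p-1)\delta$, through the orders of phase $p$, to its position at time $p\delta$. Only the last service can overrun the phase, so the length and service times of a section sum to at most $\delta+2\delta^8$.

Round all vertices to $\rho\Z^2$. A route has at most $2q$ vertices, so its length grows by $O(q\rho)=O(\delta^2)$.

\emph{Step 4: choose the shift.} For a route, let $X_i$ be $\gamma2^{-i}$ times the number of its crossings of grid lines of level $i$. For a uniformly random shift, $\E X_i$ is the $\ell_1$-length of the route, which is at most $2$. By Markov's inequality, the conditions
\begin{equation}\label{eq:cross}
X_0\le2/\delta,\qquad X_L\le2/\delta,\qquad\sum_{i=0}^LX_i\le2(L+1)/\delta
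\end{equation}
all hold with probability at least $1-3\delta$. Fix a shift for which the routes violating \eqref{eq:cross} carry at most $3\delta N$ orders. Discard those orders and let those vehicles stay at the depot. The remaining orders form $x'$, and $|x-x'|\le7\delta N$.

\emph{Step 5: form the plan.} Extend each section at both ends by a horizontal segment to the right-hand side of the zone containing that end. This adds at most $2\gamma/\delta$ to the length of a route and to each $X_i$, counting the new endpoints as crossings. Thus \eqref{eq:cross} holds with $3$ in place of $2$.

Treat a passage through a cell corner as two successive crossings of sides. Move every crossing to a nearest portal on the side crossed, which adds length at most $\rho$ each time. Cutting the sections at these portals gives at most $\nu:=3/(\delta h)=3\delta^3q$ trips per route. Cutting them only at zone boundaries gives at most $3\delta^{-7}$ legs. Take the depot as first and last anchor, and round the points between legs to $\delta^9\Z^2$ to get the other anchors. Each route now has an itinerary and each trip has a colour. Let $m_\theta$ count the routes with itinerary $\theta$.

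Each trip contributes three amounts to the budgets of its cell and colour: its length plus $2\rho$ per order, rounded up to a multiple of $\rho$; its rounded service times; and its load. The orders $x'$ fit the resulting contracts. Each leg is a chain of trips with exactly one entry and one exit of its zone. Hence (V1) holds with matchings of length zero, and (V2) holds. We have obtained a plan $b$ with $m_b=m'$ that satisfies \eqref{eq:load}.

For one whole route, the additions to length and service time are as follows.
\begin{itemize}
\item Rounding vertices and service times, and $2\rho$ per order: $O(q\rho)$.
\item Extensions, portals and rounding of budgets: $O(\gamma/\delta+\nu\rho)$.
\item Distances to anchors: $O(\delta^{-7}\delta^9+\gamma)$.
\item Gate terms: at most $4\sum_iX_i/M\le12\delta^2$, since a crossing of level $i$ gives at most one entry and one exit at that level.
\end{itemize}
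Each of these is $O(\delta^2)$. Hence $b$ is lean, and
\[
\pi_b+\delta c_1m'\le\bar c_0m'+c_1\bigl(\Lambda+O(\delta)m'\bigr)\le C(x).
\]

\emph{Step 6: count the plans.} Let $B$ consist of all plans obtained in this way. Fix $q$ and $m'$. There are at most $q^2$ shifts. Given the shift, the plan is determined by listing, for each route, its at most $\nu$ trips with their phases and budget contributions.

The first start is determined by the shift, and every later trip starts where the previous one ends. The cell, end and phase of a trip therefore have $\delta^{-O(1)}$ possibilities. In units of $\rho$, $\rho$ and $1$, the budget contributions of a route are at most $3\nu$ nonnegative integers with sum $O(q/\delta^2)$. They have at most
\[
\binom{O(q/\delta^2)+3\nu}{3\nu}\le\delta^{-O(\nu)}
\]
possibilities. Since $q>\delta^{-10}$, the number of plans in $B$ with given $q$ and $m'$ is at most
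\[
q^2\exp\bigl(O(\delta^3qm'\ln(1/\delta))\bigr)\le\exp(\delta^2qm').
\]
Give each of them weight $w_b:=\exp(-2\delta^2qm')$. The weights sum to at most $\sum_{q>\delta^{-10}}\sum_{m'\ge1}\exp(-\delta^2qm')\le\delta$. For the plan constructed from $x$ we have $qm'<2N/\delta$, so $w_b\ge e^{-4\delta N}$.

\subsection{Proof of Proposition~\ref{pr:search}}
Consider any plan and a square $Q$. The restriction of the plan to $Q$ is valid. Indeed, the rest of the drawing in the zone avoids the interior of $Q$, so a component that misses $\partial Q$ would violate (V2) for the zone. Replace this restriction by a valid partial plan with the same signature. We examine the effect on a colour $\chi$.

\emph{Counts.} Each side of $Q$ lies in one seam or in the boundary of the zone, and its numbers of entries and exits do not change. Hence (V1), the required counts $m_\theta$, and $F_\chi(Q')$ for all $Q'\supseteq Q$ are preserved.

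\emph{Connectivity.} A gate of an ancestor of $Q$ contains an entry or exit of $Q$ exactly when it contains an occupied gate of $Q$. So the part of the drawing that comes from squares not contained in $Q$ is unchanged. It meets the drawing in $Q$ only in the occupied gates of $Q$. These gates and their partition are unchanged, and every new component in $Q$ contains one of them. Hence (V2) is preserved, and the result is again a plan.

\emph{Charge.} Consider the $F$ entries on one side of $Q$, divided in order into blocks of $r=\lceil F/M\rceil$. Moving every point to the first point of its block costs at most $(r-1)\ell_Q\le F\ell_Q/M$ in total, because the blocks span non-overlapping intervals. The first points of corresponding old and new blocks lie in the same gate. The order-preserving bijection between old and new entries therefore has total length at most $3F\ell_Q/M$. The same holds for exits.

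Only the matchings and anchor distances that involve these points can change, since $\Lambda_\chi(Q)$ is part of the signature. By the triangle inequality, $\Lambda_\chi$ grows by at most $3\ell_QF_\chi(Q)/M$. The total service and load budgets do not change.

Now start from a lean plan $b$ and process its squares, children before parents. When $Q$ is reached, the current restriction to $Q$ is a contract or a valid union of stored partial plans. Algorithm~\ref{alg:price} has therefore stored a partial plan on $Q$ with the same signature and at least the same value. Substitute it. At this moment $F_\chi(Q)$ still has its original value, so the increase in charge is at most twice the original gate term of $Q$.

In total, the charges of an itinerary $\theta$ grow by at most $\frac12\delta^{3/2}m_\theta$. The final plan $b'$ is thus admissible and consists of stored partial plans. Its total contract value is at least that of $b$, and $\pi_{b'}\le\pi_b+\delta c_1m_b$. By \eqref{eq:sep}, $u\ge U(C^{b'})\ge U(C^b)-\delta c_1m_b$.

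\subsection{Proof of Proposition~\ref{pr:route}}\label{ap:route}
\emph{Case I: $C^*=C^0$.} Compare each route with a shortest feasible route of the same pattern. The loads agree. Each of the at most $\delta^{-10}$ stops adds $O(\delta^{11})$ to the length and to the delay, so both totals are $O(\delta)$. Since $c_0=\bar c_0+\sqrt\delta\,c_1$, the claim follows.

\emph{Case II: $C^*=C^b$.} In every cell, distribute the orders over the trips as in the definition of fit. If $m_\theta=0$, then (V2) implies that $\theta$ has no trips. Fix $\theta$ with $m_\theta>0$.

\emph{Joining.} Fix $\chi=(\theta,j)$. Realise each trip by its polygonal path, with detours from the rounded locations to the true ones. These paths stay in their cells, and the allowance of $2\rho$ per order pays for the detours. Add a segment from each exit on a seam to its matched entry. Add every occupied gate of every square in $Z_j$, once in each direction. The total length is at most $\Lambda_\chi(Z_j)$.

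Whenever two of these curves meet, make one common point a vertex of both. Curves that meet in the drawing also meet here, because two paths in a cell with alternating endpoints must intersect. By (V2), every component of the resulting directed multigraph contains an entry or exit of $Z_j$.

Add an auxiliary vertex with an arc to each entry and an arc from each exit of $Z_j$. The graph is now connected, and in-degree equals out-degree everywhere. Deleting the auxiliary vertex from an Euler circuit leaves $m_\theta$ walks in $Z_j$ from entries to exits. Together they visit all orders of colour $\chi$. Assign each order to one visit.

\emph{Cutting.} A single order has size at most $2\delta^8+\kappa/K\le2\delta^4$, so the walks can be cut greedily as in Algorithm~\ref{alg:route}. By \eqref{eq:work} and \eqref{eq:load}, all walks of $\theta$ have total size at most $3m_\theta$. There are thus at most $3\delta^{-4}m_\theta$ loop jobs.

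The anchor segments of an uncut walk are included in $\Lambda_\chi$, and each cut adds length $O(\gamma)$. The total added length is $O(\gamma\delta^{-4})m_\theta=O(\delta^2)m_\theta$.

\emph{Balancing.} Let $k:=1/\delta+1$. Represent a job by a vector in $\mathbb R^k$, with its duration in the coordinate of its phase and its load divided by $K$ in the last coordinate. All these vectors have Euclidean norm at most $\tau$, where $\tau$ is an absolute constant times $\delta^4$.

Arrange the jobs in rows of $m_\theta$. The main jobs of each leg form one row, and the loop jobs fill further rows, padded with empty jobs. Give each vehicle one job from each row, and let $y_i$ be the sum of the vectors of vehicle $i$.

Suppose that $\|y_i-y_{i'}\|>3k\tau$ for two vehicles. Let $v_r$ be the difference of their vectors in row $r$. We use a standard rounding argument (cf.\ \cite{BG}). A vertex of the nonempty polytope
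\[
\Bigl\{\xi:\ -1\le\xi_r\le1,\ \sum_r\xi_rv_r=0\Bigr\}
\]
has at most $k$ coordinates other than $\pm1$. Rounding these to a nearest sign gives $\|\sum_r\xi_rv_r\|\le2k\tau$. Swap the two vehicles' jobs in all rows with $\xi_r=-1$.

This preserves $y_i+y_{i'}$ and lowers $\sum_i\|y_i\|^2$ by at least $\frac52k^2\tau^2$. That sum is initially $O(m_\theta^2)$, so the process stops after polynomially many steps. Every $y_i$ is then within $3k\tau=O(\delta^3)$ of the average. By \eqref{eq:work} and \eqref{eq:load}, each vehicle has load at most $(1-\delta+O(\delta^3))K\le K$. It needs time at most $\delta+\delta^{3/2}+O(\delta^2)\le\delta+2\delta^{3/2}$ for each phase.

\emph{Scheduling.} The jobs of a vehicle form a closed walk from the depot through the anchors. Those of phase $p$ are performed between the times $p(\delta+2\delta^{3/2})$ and $(p+1)(\delta+2\delta^{3/2})$. The slot of any order in these jobs opens by time $p\delta$ and closes no earlier than $(p-1)\delta$. Hence no service is early, none is more than $O(\sqrt\delta)$ late, and the vehicle returns by time $1+O(\sqrt\delta)$.

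Driving straight between consecutive orders, and waiting where necessary, preserves these times and does not increase the length. The total cost is at most
\[
c_0m_b+c_1\Bigl(\sum_\chi\Lambda_\chi+O(\delta^2)m_b\Bigr)\le\pi_b+O(\sqrt\delta)\,c_1m_b,
\]
as claimed.

\end{document}
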